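# Estimating the Generalized Functional ANOVA: Sharp Minimax Rates for Every Component

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized functional ANOVA splits a function of dependent inputs into hierarchically orthogonal effects. These effects depend on the input density, which is rarely known. We determine the minimax rate for estimating every main effect and every interaction, with no additivity assumption and no logarithmic gap. The result covers all dimensions $d\ge3$, all Hölder exponents $\alpha$ for the function and $\beta$ for the density, and all noise levels down to zero. For a black-box model that can be evaluated anywhere, a component of order $k<d$ has minimax $L^2$ error
$$n^{-\beta/(2\beta+k)}+n^{-4\beta/(4\beta+d+k-1)}.$$
This rate is attained for every bounded model and cannot be improved even for one fixed polynomial. A main effect can therefore be estimated at the univariate rate exactly when $d\le4\beta+4$. With a known density, the second term disappears, however rough the density is. When both the function and the density are unknown, a mixed term can make the problem polynomially harder than either partial problem. The upper bounds rest on a pointwise domination of the ANOVA projections by marginal averages.

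## 1 Introduction

**Notations.** We write $[d]=\{1,\dots,d\}$ and work on $[0,1]^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure. The operator $E_i$ integrates out $x_i$, and $M_U=\prod_{i\notin U}E_i$ keeps only the variables in $U$. The input $\mathbf X$ has density $p$, with marginals $p_S=M_Sp$. We set $\Pi_S=M_S\prod_{i\in S}(I-E_i)$ and call its range $V_S$. The spaces $V_S$ form an orthogonal decomposition of $L^2$.

A functional ANOVA writes a square-integrable function as
$$f(\mathbf X)=\sum_{S\subseteq[d]}f_S(\mathbf X_S).\tag{1}$$
For independent inputs, $f_S$ is an alternating sum of conditional expectations (Hoeffding, 1948). For dependent inputs, it is identified by orthogonality to all functions of a strict subset of $\mathbf X_S$ (Stone, 1994; Hooker, 2007; Chastaing et al., 2012). Ferrere et al. (2026a) constructed a Riesz basis adapted to this decomposition. They left its statistical analysis open, and asked in particular how the smoothness of an unknown density combines with that of $f$.

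The available sharp rates rely on structural models. Additive components can be estimated at univariate rates (Stone, 1985; Mammen et al., 1999). The closest work to ours is Ferrere et al. (2026b). For additive functions with smooth density-weighted components, they show that the minimax rate is the sum of a regression term and a marginal-density term. Stone (1994) and Huang (1998) allow interactions, but their bounds are governed by the largest order in the model, which is $d$ for a general function. Bénard (2025) gives a consistent method for tree ensembles.

One might expect the additive picture to persist, with two $k$-variate rates for a component of order $k$. We show that it does not. A main effect need not be orthogonal to an interaction among the other $d-1$ variables. Fine oscillations of that interaction can therefore combine with oscillations of the density and move the main effect.

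This connects the problem to nonlinear functional estimation, where second-order rates go back to Bickel and Ritov (1988) and Birgé and Massart (1995). We borrow the idea of estimating a truncated multilinear expansion from Kerkyacharian and Picard (1996) and Robins et al. (2008), and priors with shared signs from Robins et al. (2009). Kennedy et al. (2024) found a second-order rate for another function-valued target, the conditional treatment effect. The difficulty specific to (1) is that $f_S$ is defined only through a coupled system of $2^d$ integral equations.

**Contribution.**

1. Theorem 3.1 bounds the generalized ANOVA projections pointwise by marginal averages, with no smoothness assumption.
2. Theorem 3.3 gives matching minimax bounds for every nonconstant component when the function, the density, or both are unknown. To our knowledge, these are the first such rates without a structural model on $f$.
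3. Corollary 3.4 gives the exact interaction order beyond which low-order effects suffer from the dimension.
4. Section 4 constructs a rate-optimal estimator. Least squares truncated at a low order is in general inconsistent (Remark 3.5).

## 2 Preliminaries

### 2.1 Generalized Functional ANOVA

A *weight* is a measurable function bounded above and away from zero. It need not integrate to one.

**Theorem 2.1** (Hooker, 2007; Ferrere et al., 2026a, Theorem 3.4). *For every weight $p$, each $f\in L^2$ has a unique decomposition (1) with $p_Sf_S\in V_S$ for all $S$. This is its hierarchically orthogonal decomposition.*

We write $f_S=Q_S^pf$. Appendix B.1 recalls the short proof of existence and uniqueness, which does not use continuity of $p$.

### 2.2 Statistical Setting

For $s>0$, let $\mathcal C^s(L)$ be the usual Hölder ball. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Fix $\alpha,\beta>0$, $L>1$ and $0<c_1<1<c_2$.

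**Assumption 2.2.** The density satisfies $c_1\le p\le c_2$. We observe $n$ independent copies of $(\mathbf X,Y)$, where $Y=f(\mathbf X)+\sigma\xi$. Here $\sigma\in[0,1]$ is known, and $\xi$ is standard Gaussian and independent of $\mathbf X$.

Let $\mathcal P$ be the set of such densities that lie in $\mathcal C^\beta(L)$. The risk of an estimator is $(\mathbb E\|\widehat f_S-f_S\|^2)^{1/2}$. We study three minimax risks, indexed by what is unknown.

- $\mathfrak M_f(S)$: the density is known, and $f$ ranges over $\mathcal C^\alpha(L)$. We take the worst case over known measurable densities satisfying Assumption 2.2.
- $\mathfrak M_p(S)$: the estimator has unrestricted access to the black box $f$, and $p$ ranges over $\mathcal P$. We take the worst case over measurable $f$ with $|f|\le L$.
- $\mathfrak M_{fp}(S)$: both are unknown, and $(f,p)$ ranges over $\mathcal C^\alpha(L)\times\mathcal P$.

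Throughout, $n$ is larger than a constant. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\beta,L,c_1,c_2)$. In particular, $\sigma$ may vary with $n$.

## 3 Minimax Characterization

### 3.1 The Distribution-Dependent Projections

Our first result replaces the explicit formula available under independence.

**Theorem 3.1 (Pointwise Domination).** *If $c_1\le p\le c_2$, then for all $g\in L^2$ and $S\subseteq[d]$,*
$$|Q_S^pg|\le C(d,c_1,c_2)\sum_{U\subseteq S}M_U|g|\qquad\text{a.e.}$$

It lets us compare the decompositions for two weights. Bold letters $\mathbf f,\mathbf g$ denote vectors indexed by the *proper* subsets of $[d]$, and $|\mathbf g|=\sum_T|g_T|$.

**Lemma 3.2 (Change of Density).** *For a weight $\pi$, put $(\mathbf Tg)_S=Q_S^\pi(g/\pi)$. There is a linear operator $\mathbf A$, depending only on $\pi$, such that for every weight $p=\pi+u$ the vector $\mathbf f=(Q_T^pf)_{T\subsetneq[d]}$ satisfies*
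$$\mathbf f=\mathbf T(pf)+\mathbf A(u\mathbf f).\tag{2}$$
*Moreover, with $C$ depending only on $d$ and the bounds on $\pi$,*
$$|(\mathbf Tg)_S|\le C\sum_{U\subseteq S}M_U|g|,\qquad |(\mathbf A\mathbf g)_S|\le C\sum_{U\subseteq S}M_U|\mathbf g|.\tag{3}$$

### 3.2 The Minimax Theorem

For an order $k$, define the effective dimension and the effective noise level
$$D=d+k-1,\qquad \tau=\max(\sigma,n^{-\alpha/d}),$$
and the four rates
$$\rho_f(k)=\Big(\frac{\tau^2}{n}\Big)^{\frac{\alpha}{2\alpha+k}},\qquad \rho_p(k)=n^{-\frac{\beta}{2\beta+k}},$$
$$\rho_{pp}(k)=n^{-\frac{4\beta}{4\beta+D}},\qquad \rho_{fp}(k)=\Big(\frac{\tau}{n}\Big)^{\frac{2(\alpha+\beta)}{2(\alpha+\beta)+D}}.$$

> **Theorem 3.3 (Main Theorem).** *Let $d\ge3$ and $1\le k=|S|\le d-1$. Then*
>
> *(a) $\mathfrak M_f(S)\asymp\rho_f(k)$;*
>
> *(b) $\mathfrak M_p(S)\asymp\rho_p(k)+\rho_{pp}(k)$;*
>
> *(c) $\mathfrak M_{fp}(S)\asymp\rho_f(k)+\rho_p(k)+\rho_{pp}(k)+\rho_{fp}(k)$.*
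>
> *For $S=[d]$, the three risks have orders $\rho_f(d)$, $\rho_p(d-1)$ and $\rho_f(d)+\rho_p(d-1)$, respectively.*
>
> *The lower bound in (b) holds for the single model $f^\star(\mathbf x)=\prod_{i=1}^d(2x_i-1)$. Part (b) also holds for $d=2$.*

By (b), a discontinuous tree ensemble is no harder to explain than this polynomial. The whole cost comes from the density.

The three problems have different rates in general. Take a main effect with $d=20$, $\alpha=1$, $\beta=2$ and $\sigma=1$. Then
$$\mathfrak M_f\asymp n^{-1/3},\qquad \mathfrak M_p\asymp n^{-2/7},\qquad \mathfrak M_{fp}\asymp n^{-3/13}.$$

### 3.3 Consequences for Additive Explanations

**Corollary 3.4.**

*(i) Let $1\le k=|S|<K\le d$. Restrict the black box to sums of functions of at most $K$ variables. Then*
$$\mathfrak M_p(S)\asymp n^{-\beta/(2\beta+k)}+n^{-4\beta/(4\beta+K+k-1)}.$$
*The $k$-variate rate is attainable if and only if $K\le4\beta+3k+1$.*

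*(ii) For $d\ge3$, in each of the three settings, the fANOVA Shapley function $\sum_{S\ni i}f_S/|S|$ has the same minimax rate as $f_{[d]}$.*

**Remark 3.5 (Truncated Least Squares).** For the densities of Construction 3 in Appendix B.5, $M_T(pf^\star)=0$ whenever $|T|\le d-2$. The population least-squares fit of any order $K\le d-2$ is then zero, although $f^\star_S\ne0$. Truncating the interaction order therefore also biases the components that are retained.

## 4 Estimating the Decomposition

We treat settings (b) and (c) with $1\le k\le d-1$. The other cases are simpler and are handled in Appendix B.4.

In (c) we may assume $\alpha\le\beta$. Otherwise $\mathcal C^\alpha(L)\subset\mathcal C^\beta(CL)$, and after replacing $\alpha$ by $\beta$ we have $\rho_f\le\rho_p$ and $\rho_{fp}\le\rho_{pp}$.

### 4.1 An Expansion Around Pilot Estimators

Put $m_0=\lceil2(\beta+d)/\beta\rceil$ and split the sample into $m_0+3$ blocks of size $n'\asymp n$. Two blocks provide the pilots $\pi$ for $p$ and $\widetilde f$ for $f$, defined in Appendix A. In setting (b), take $\widetilde f=f$. Write
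$$u=p-\pi,\qquad q=p(f-\widetilde f).$$
Let $\mathbf Au$ denote the operator $\mathbf g\mapsto\mathbf A(u\mathbf g)$. Iterating (2) gives
$$\mathbf f=\sum_{r=0}^{m_0}(\mathbf Au)^r\,\mathbf T(\pi\widetilde f+u\widetilde f+q)+(\mathbf Au)^{m_0+1}\mathbf f.\tag{4}$$

**Definition 4.1 (Chain).** Let
$$\Psi_m(g_1,\dots,g_m)=\sum M_{U_0}\Big(|g_1|\,M_{U_1}\big(|g_2|\cdots M_{U_{m-1}}|g_m|\big)\Big),$$
where the sum runs over $U_0\subseteq S$ and $U_1,\dots,U_{m-1}\subsetneq[d]$. A *chain* is an $m$-linear map $\Phi$ with $|\Phi|\le C\Psi_m$ pointwise.

By (3), (4) and Theorem 3.1,
$$f_S=Q_S^\pi\widetilde f+\sum_\Phi\Phi(g_1,\dots,g_m)+O(\|u\|_\infty^{m_0+1}).\tag{5}$$
The sum contains boundedly many chains, each determined by the pilots and of length $m\le m_0+1$. The arguments are $g_1=\dots=g_{m-1}=u$ and $g_m\in\{u,q\}$.

### 4.2 A Truncated Multilinear Estimator

Let $\Delta_j$ be the level-$j$ detail projection of Appendix A. Given the pilots, unbiased estimators of $\Delta_ju$ and $\Delta_jq$ are
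$$\frac1{n'}\sum_i\Delta_j(\cdot,\mathbf X^{(i)})-\Delta_j\pi,\qquad \frac1{n'}\sum_i\big(Y^{(i)}-\widetilde f(\mathbf X^{(i)})\big)\Delta_j(\cdot,\mathbf X^{(i)}).$$
Let $\widehat g_{a,j}$ be the estimator of $\Delta_jg_a$ computed on the $a$-th remaining block.

Put $(s_a,\tau_a)=(\beta,1)$ if $g_a=u$, and $(s_a,\tau_a)=(\alpha,\tau)$ if $g_a=q$. For $\mathbf j\in\mathbb N^m$ and nonempty $A\subseteq[m]$, define
$$e_A=k\max_{a\in A}j_a+(d-1)\Big(\sum_{a\in A}j_a-\max_{a\in A}j_a\Big),$$
$$\mathsf B_A=2^{-\sum_{a\in A}s_aj_a},\qquad \mathsf N_A=2^{e_A/2}\prod_{a\in A}\frac{\tau_a}{\sqrt n},$$
with $\mathsf B_\emptyset=1$. These measure the size and the estimation noise of the arguments in $A$.

**Definition 4.2 (Truncation set).** Let $\mathcal J$ be the finite set of $\mathbf j$ such that $\mathsf N_A\le\mathsf B_A$ for every nonempty $A$. Set
$$\widehat\Phi=\sum_{\mathbf j\in\mathcal J}\Phi(\widehat g_{1,j_1},\dots,\widehat g_{m,j_m}).$$
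The estimator $\widehat f_S$ is $Q_S^\pi\widetilde f+\sum_\Phi\widehat\Phi$, clipped at the bound on $\|f_S\|_\infty$ given by Theorem 3.1.

The exponent $e_A$ comes from the next lemma. The finest argument costs $k$ dimensions, wherever it sits in the chain, and each other argument costs $d-1$. Two arguments at the same level cost $D$.

**Lemma 4.3 (Dimension of a Chain).** *Let $F_j(s,t)=2^j\mathbf 1\{|s-t|\le2^{1-j}\}$. Put $g_a(\mathbf x)=\prod_iF_{j_a}(x_i,y_{a,i})$ for $a\in A$, and $g_a=1$ otherwise. Then*
$$\int\|\Psi_m(g_1,\dots,g_m)\|^2\prod_{a\in A}d\mathbf y_a\lesssim2^{e_A}.$$

## 5 Discussion

**Conclusion.** An unknown density enters the generalized functional ANOVA in two ways. At first order, it contributes a $k$-variate density-estimation rate, as in the additive case. At second order, it interacts with itself and with the function in dimension $d+k-1$. Higher-order terms never change the rate.

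**Limitations & Future Work.** The dimension is fixed, and we do not track how the constants depend on it. The estimator uses $\alpha$, $\beta$ and $\sigma$, and we make no claim about its computational cost. Our classes are Hölder balls, which differ from the coefficient ellipsoids suggested by Ferrere et al. (2026a). Adaptation and confidence bands are natural next steps.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.
- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Bénard, C. (2025). Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. *NeurIPS*.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
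- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Chastaing, G., Gamboa, F. and Prieur, C. (2012). Generalized Hoeffding–Sobol decomposition for dependent variables. *Electron. J. Stat.* 6.
- Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026a). Generalized functional ANOVA: a complete theoretical framework. arXiv:2605.18422.
- Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026b). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16.
- Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* 26.
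- Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27.
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
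- Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.
- Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

# Appendix

## A Piecewise Polynomials and Pilot Estimators

Fix an integer $N\ge\max(\alpha,\beta)$. Let $P_j$ be the orthogonal projection onto functions that are polynomials of degree at most $N$ on each dyadic cube of side $2^{-j}$. Set $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. By rescaling, the kernels satisfy
$$|P_j(\mathbf x,\mathbf y)|+|\Delta_j(\mathbf x,\mathbf y)|\lesssim\prod_iF_j(x_i,y_i).\tag{6}$$
These operators are thus uniformly bounded on $L^\infty$. For $g\in\mathcal C^s(1)$ with $s\le N$, Taylor's formula gives
$$\|g-P_jg\|_\infty+\|\Delta_jg\|_\infty\lesssim2^{-js}.\tag{7}$$

**Lemma A.1.** *There is an estimator $\pi$ with values in $[c_1/2,2c_2]$ such that, for $p\in\mathcal P$, with probability at least $1-Ce^{-c\sqrt n}$,*
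$$\|u\|_\infty\lesssim n^{-\beta/(4\beta+4d)}\quad\text{and}\quad\|\Delta_ju\|_\infty\lesssim2^{-j\beta}\ \text{ for all }j.$$

*Proof.* Take $2^{j_0}\asymp n^{1/(4\beta+4d)}$ and $\pi=\frac1{n'}\sum_iP_{j_0}(\cdot,\mathbf X^{(i)})$. Replace it by $1$ if it leaves $[c_1/2,2c_2]$.

Each of its $O(2^{j_0d})$ local coefficients is an average of variables bounded by $C2^{j_0d}$. Hoeffding's inequality and a union bound give $\|\pi-P_{j_0}p\|_\infty\le2^{-j_0\beta}$ with the stated probability. On this event no replacement occurs, and $\|u\|_\infty\lesssim2^{-j_0\beta}$. This handles $j\le j_0$. For $j>j_0$, use $\Delta_ju=\Delta_jp$ and (7). ∎

The definition of $\tau$ gives $n^{-\alpha/d}\le\rho_f(d)\le\tau$. Let $j_*$ be the largest integer with $2^{-j_*\alpha}\ge\rho_f(d)$. Then $n2^{-j_*d}\ge1$.

**Lemma A.2.** *There is an estimator $\widetilde f=P_{j_*}\widetilde f$, bounded by $2L$, such that for $f\in\mathcal C^\alpha(L)$ and every dyadic cube $R$ of level $j_*$,*
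$$\mathbb E\sup_R|\widetilde f-f|^2\lesssim\rho_f(d)^2\le\tau^2.$$
*If also $p\in\mathcal P$ and $\alpha\le\beta$, then $\sup_{\mathbf x}\mathbb E|\Delta_jq(\mathbf x)|^2\lesssim2^{-2j\alpha}$ for all $j$.*

*Proof.* Divide each dyadic cube into a fixed large number of equal subcubes. By Markov's inequality for polynomials, this number can be chosen so that any set with one point in each subcube captures half the supremum of every polynomial of degree at most $N$.

Put $\nu=\lceil n2^{-j_*d}\rceil$. Call a cube *good* if each of its subcubes contains at least $\nu$ observations. Given $R$, take the smallest good dyadic cube containing it. Fit a polynomial by least squares to the first $\nu$ observations of each subcube, and restrict it to $R$. Output zero on $R$ if there is no such cube, or if the fit exceeds $2L$ in absolute value on $R$. The latter replacement cannot increase the uniform error.

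Suppose the chosen cube is $l$ generations above $R$. On polynomials, the empirical norm is equivalent to the supremum norm. The conditional mean squared uniform error is therefore
$$\lesssim2^{-2(j_*-l)\alpha}+\sigma^2/\nu\lesssim2^{2l\alpha}\rho_f(d)^2.$$
The same bound holds with $l=j_*+1$ when no good cube exists.

Each subcube of the $l$-th ancestor has expected count at least $c\nu2^{ld}$. By Chernoff's bound, that ancestor fails to be good with probability at most $C\exp(-c2^{ld})$. Summing over $l$ proves the first claim.

For $j\le j_*$, the second claim follows from the first, (6) and Minkowski's inequality. For $j>j_*$, put $\xi_R=2^{-j_*\alpha}+\sup_R|\widetilde f-f|$ and rescale $R$ to the unit cube. There $f-\widetilde f$ is a Taylor remainder plus a polynomial bounded by $C\xi_R$, so it lies in $\mathcal C^\alpha(C\xi_R)$. Since $\alpha\le\beta$, so does $q$. By (7), $|\Delta_jq|\lesssim\xi_R2^{-(j-j_*)\alpha}$ on $R$. ∎

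## B Proofs

### B.1 Proof of Theorem 3.1

We first recall why Theorem 2.1 holds for all weights. The space $V_{[d]}/p$ is the orthogonal complement in $L^2(p)$ of the closed space $\bigoplus_{T\ne[d]}V_T$. Subtract from $g$ its projection onto $V_{[d]}/p$. The remainder $g'$ equals $\sum_{T\ne[d]}\Pi_Tg'$, and each $\Pi_Tg'$ is decomposed under $p_T$ by induction on the dimension. For uniqueness, suppose $\sum_Tg_T=0$ and let $S$ be maximal with $g_S\ne0$. Pairing the sum with $p_Sg_S$ gives $\int p_Sg_S^2=0$, a contradiction.

Below, $r\in\{1,2\}$. All bounds are uniform over weights in $[c_1,c_2]$ and over dimensions at most $d$.

*Step 1.* If the top projection is bounded on $L^r$ in all these dimensions, then so is every $Q_S^p$. This follows from the recursion above, because each $\Pi_T$ is bounded on $L^r$. The hypothesis holds for $r=2$, since the top projection is orthogonal in $L^2(p)$.

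*Step 2.* If all the projections are bounded on $L^r$, we claim that
$$|Q_S^pg|^r\le C\sum_{U\subseteq S}M_U|g|^r.\tag{8}$$
Write $g_T=Q_T^pg$ and $G_W=\sum_{T\supseteq W}M_W|g_T|^r$.

Freeze $\mathbf x_W$. For $T\supseteq W$, the function $p_Tg_T$ still integrates to zero in each variable of $T\setminus W$. Hence, for almost every $\mathbf x_W$, the sections $(g_T(\mathbf x_W,\cdot))_{T\supseteq W}$ form the decomposition of
$$\Big(g-\sum_{T\not\supseteq W}g_T\Big)(\mathbf x_W,\cdot)$$
under the weight $p(\mathbf x_W,\cdot)$. The $L^r$ bound on this section gives
$$G_W\le CM_W|g|^r+C\sum_{T\not\supseteq W}M_{W\cap T}|g_T|^r\le CM_W|g|^r+C\sum_{U\subsetneq W}G_U.$$
Induction on $|W|$ yields $G_W\le C\sum_{U\subseteq W}M_U|g|^r$. Since $|g_S|^r\le G_S$, this proves (8).

*Step 3.* By (8) with $r=2$, the top projection is bounded on $L^\infty$. It is self-adjoint in $L^2(p)$, so it is bounded on $L^1$. Steps 1 and 2 with $r=1$ complete the proof. ∎

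### B.2 Proof of Lemma 3.2

For each $T\subseteq[d]$, the function $p_Tf_T/\pi_T$ belongs to $V_T/\pi_T$. We have
$$\frac{p_Tf_T}{\pi_T}=f_T+\frac{M_T(uf_T)}{\pi_T},\qquad \frac{pf_{[d]}}{\pi}=\frac{pf}{\pi}-\sum_{T\ne[d]}\Big(f_T+\frac{uf_T}{\pi}\Big).$$
Sum the first identity over $T\ne[d]$, add the second, and apply $Q_S^\pi$. The left side becomes $p_Sf_S/\pi_S$. This gives (2) with
$$(\mathbf A\mathbf g)_S=Q_S^\pi\sum_{T\ne[d]}\Big(\frac{M_Tg_T}{\pi_T}-\frac{g_T}{\pi}\Big)-\frac{M_Sg_S}{\pi_S}.$$
The bounds (3) follow from Theorem 3.1 and $M_UM_T=M_{U\cap T}$. ∎

### B.3 Proof of Lemma 4.3

Since $F_0=1$ on $[0,1]^2$, we may set $j_a=0$ outside $A$ and take $A=[m]$. Fix $U_0,\dots,U_{m-1}$, and let $a^*$ maximize $j_a$. The corresponding term of $\Psi_m$ factorizes over the coordinates $i\in[d]$.

For a given $i$, consider the positions $0,1,\dots,m$, where $0$ stands for the output variable. Join $a$ to $a+1$ when $i\in U_a$. This cuts the positions into intervals. For an interval $J\ne\{0\}$, let $a_J$ be the element of $J\setminus\{0\}$ closest to $a^*$, and put
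$$j(J)=\sum_{a\in J\setminus\{0,a_J\}}j_a.$$

If $0\notin J$, the interval contributes the factor $\int\prod_{a\in J}F_{j_a}(s,y_{a,i})\,ds$. Its integral over the $y_{a,i}$ is $O(1)$ and its supremum is $O(2^{j(J)})$. Its squared $L^2$ norm is therefore $O(2^{j(J)})$.

If $0\in J$, the factor is $\prod_{a\in J\setminus\{0\}}F_{j_a}(x_i,y_{a,i})$. Its squared norm is $O(2^{j(J)+j_{a^*}})$. This case requires $i\in U_0$, so it occurs for at most $k$ coordinates.

The index $a^*$ is never counted in any $j(J)$. For $a\ne a^*$, the link from $a$ toward $a^*$ is absent in at least one coordinate, because $U_1,\dots,U_{m-1}$ are proper subsets of $[d]$. In that coordinate $a=a_J$. Thus $j_a$ is counted at most $d-1$ times, and the total exponent is at most $kj_{a^*}+(d-1)\sum_{a\ne a^*}j_a$. ∎

### B.4 Proof of Theorem 3.3: Upper Bounds

We start with (b) and (c) for $1\le k\le d-1$, and let $\rho$ be the claimed rate. Because of the clipping, the complement of the event in Lemma A.1 is negligible. Condition on a pilot $\pi$ in that event, and write $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$. The remainder in (5) is $O(n^{-1/2})=O(\rho)$. It suffices to bound $\|\widehat\Phi-\Phi(g_1,\dots,g_m)\|_*$ for each chain.

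**Bias and variance.** Expand $\Phi(g_1,\dots,g_m)$ as the sum over $\mathbf j$ of $\Phi(\Delta_{j_1}g_1,\dots,\Delta_{j_m}g_m)$. Lemmas A.1 and A.2, with Minkowski's inequality applied to $\Psi_m$, bound each term by $C\mathsf B_{[m]}$ in $\|\cdot\|_*$.

Next write each $\widehat g_{a,j_a}$ as $\Delta_{j_a}g_a$ plus an error, which is centered given the pilots. Consider the term with errors exactly in the positions $A\ne\emptyset$. For a linear map $H$ and an average $\bar Z$ of $n'$ independent copies of $Z$,
$$\mathbb E\|H(\bar Z-\mathbb EZ)\|^2\le\mathbb E\|HZ\|^2/n'.$$
Apply this successively to the independent blocks in $A$. Each error is replaced by the kernel at a single observation, multiplied by $Y-\widetilde f(\mathbf X)$ for the argument $q$. By Lemma A.2,
$$\mathbb E[(Y-\widetilde f(\mathbf X))^2\mid\mathbf X]\lesssim\tau^2.$$
Bound the arguments outside $A$ as before. Then $p\le c_2$, (6) and Lemma 4.3 show that the term has norm at most $C\mathsf N_A\mathsf B_{[m]\setminus A}$.

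If $\mathbf j\in\mathcal J$, then $\mathsf N_A\le\mathsf B_A$ for all $A$. If $\mathbf j\notin\mathcal J$, then $\mathsf B_A<\mathsf N_A$ for some $A$. In both cases the error due to $\mathbf j$ is at most $C\sum_A\min(\mathsf B_A,\mathsf N_A)\mathsf B_{[m]\setminus A}$. Summing the geometric series outside $A$ gives
$$\|\widehat\Phi-\Phi(g_1,\dots,g_m)\|_*\lesssim\sum_{A\ne\emptyset}\ \sum_{\mathbf j\in\mathbb N^A}\min(\mathsf B_A,\mathsf N_A).\tag{9}$$

**Summation.** Fix $A$ of size $r$ and an ordering of its levels, relabeled as $j_1\ge\dots\ge j_r\ge j_{r+1}=0$. Put $i_l=j_l-j_{l+1}$ and
$$\gamma_l=\sum_{a\le l}s_a,\qquad D_l=k+(l-1)(d-1),\qquad \theta_l=\frac{2\gamma_l}{2\gamma_l+D_l},\qquad \epsilon_l=\prod_{a\le l}\frac{\tau_a}{\sqrt n}.$$
The corresponding part of (9) is
$$\Sigma=\sum_{\mathbf i\in\mathbb N^r}\min\Big(2^{-\sum_l\gamma_li_l},\ \epsilon_r2^{\sum_lD_li_l/2}\Big).$$
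We use two bounds.

1. For $0<\theta<\min_l\theta_l$, we have $\Sigma\le C_\theta\epsilon_r^\theta$. This follows from $\min(x,y)\le x^{1-\theta}y^\theta$.
2. If $\theta_r<\theta_l$ for all $l<r$, then $\Sigma\lesssim\epsilon_r^{\theta_r}$. Sum first over $i_r$, using $\sum_i\min(x2^{-\gamma_ri},y2^{D_ri/2})\lesssim x^{1-\theta_r}y^{\theta_r}$. The remaining series converge.

Now $\epsilon_1^{\theta_1}$ equals $\rho_p$ or $\rho_f$, and $\epsilon_2^{\theta_2}$ equals $\rho_{pp}$ or $\rho_{fp}$. In setting (b) only $\rho_p$ and $\rho_{pp}$ occur. We claim that
$$\epsilon_l^{\theta_l}\le n^{-c}\rho\qquad(l\ge3).\tag{10}$$

If the first $l$ arguments are all $u$, put $s=\beta$ and $t=0$. Otherwise put $s=\alpha$ and define $t\in[0,\alpha/d]$ by $\tau=n^{-t}$. Let $x=D/(2s+2\beta)$. Then $\epsilon_l=n^{-t-l/2}$, and the corresponding second-order rate is $n^{-(t+1)/(1+x)}$.

Since $\gamma_l\ge l(s+\beta)/2$ and $D_l\le(l-1)D$, we have $1/\theta_l\le1+2x(l-1)/l$. Also $tx\le1/2$, because $s\le\beta$ and $D\le2d$. Therefore
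$$\Big(t+\frac l2\Big)(1+x)-(t+1)\Big(1+\frac{2x(l-1)}l\Big)=\frac{l-2}{l}\Big(\frac l2(1+x)-(t+1)x\Big)\ge\frac13,$$
which proves (10).

As $\epsilon_r\le n^{-(r-l)/2}\epsilon_l$, we obtain $\epsilon_r^{\theta_l}\le n^{-c}\rho$ for every $l\le r$, except possibly for $l=r\le2$. In that exceptional case, $\epsilon_r^{\theta_r}\le\rho$.

If a nonexceptional index minimizes $\theta_l$, use bound 1 with $\theta$ close to the minimum. The factor $n^{-c}$ absorbs the loss, since $\epsilon_r\ge n^{-C}$. Otherwise bound 2 applies. In both cases $\Sigma\lesssim\rho$, which proves the upper bounds in (b) and (c).

**Known density.** Choose $J\ge j_*$ with $2^{-J\alpha}\asymp\rho_f(k)$, and use a fresh block to form
$$\widehat f_S=Q_S^p\Big(\widetilde f+\frac1{n'}\sum_i\frac{Y^{(i)}-\widetilde f(\mathbf X^{(i)})}{p(\mathbf X^{(i)})}P_J(\cdot,\mathbf X^{(i)})\Big).$$
Its mean given $\widetilde f$ is $Q_S^pP_Jf$, so the bias is $O(2^{-J\alpha})$. By Theorem 3.1 and (6), $\|Q_S^pP_J(\cdot,\mathbf y)\|^2\lesssim2^{Jk}$. The variance is thus $O(\tau^22^{Jk}/n)=O(\rho_f(k)^2)$. This argument includes $k=d$.

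**Top component with unknown density.** Subtract the estimates of all proper components from $\widetilde f$, estimating $f_\emptyset$ by the sample mean. All four rates are nondecreasing in $k$. At $k=d-1$, both second-order rates are at most $n^{-\beta/(\beta+d-1)}\le\rho_p(d-1)$. Lemma A.2 gives the conclusion. ∎

### B.5 Proof of Theorem 3.3: Lower Bounds

#### An enlarged experiment

All our densities have the form $p=1+u$ with $u$ small. Let $\mathcal N$ be a Poisson process of intensity $4n$ on the cube. At each point $\mathbf x$ of $\mathcal N$, reveal a response and an independent mark in $\{\pm1\}$ of mean $u(\mathbf x)$.

The points marked $+1$ form a Poisson process of intensity $2np$. With probability at least $1-2/n$ there are $n$ or more of them. These data can therefore simulate the original sample, up to an event of probability $2/n$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is subadditive over products, and
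$$\mathsf T(P,P')=\int\frac{(dP-dP')^2}{2(dP+dP')}\le H^2(P,P').$$
Let $\mathrm I$ denote mutual information. If an observation has law $P_\omega$ given a uniform sign $\omega$, its information about $\omega$ is at most $\mathsf T(P_+,P_-)$. This follows by bounding the Kullback divergence from the mixture by the $\chi^2$ divergence.

Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$, orthogonal to polynomials of degree less than a large constant $N'\ge2$. Partition $[3/4,1]$ into a family $\mathcal I$ of intervals of length $\delta$. For a product $\kappa$ of such intervals, let
$$\phi_\kappa(\mathbf x)=\prod_i\phi\big((x_i-\inf\kappa_i)/\delta\big).$$
Let $\omega_\kappa$, for $\kappa\in\mathcal I^S$, be independent uniform signs. We use the following form of Assouad's lemma.

**Lemma B.1.** *Let $\psi_\kappa$ be uniformly bounded and supported on $\{\mathbf x_S\in\kappa\}$. Suppose a prior on $(f,p)$ and a target function $g$ satisfy, for every $\kappa$,*
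$$\omega_\kappa\langle g,\psi_\kappa\rangle\gtrsim\varepsilon\delta^k\ \text{ a.s.},\qquad \mathrm I(\omega_\kappa;\text{enlarged data})\le1/8.$$
*Then the minimax risk for $g$ is $\gtrsim\varepsilon$.*

*Proof.* By Pinsker's inequality, the laws of the enlarged data given $\omega_\kappa=\pm1$ are within total variation $1/2$. So the sign of $\langle\widehat g,\psi_\kappa\rangle$ differs from $\omega_\kappa$ with probability at least $1/4-2/n$. On that event, Cauchy–Schwarz gives a squared error $\gtrsim\varepsilon^2\delta^k$ on $\{\mathbf x_S\in\kappa\}$. Sum over the $(4\delta)^{-k}$ cells. ∎

#### Hiding a signal in noiseless data

Lower bounds for variance estimation use a random smooth function to imitate noise (Wang et al., 2008; Aronow and Lopatto, 2026). We need the following version, which is the only step that uses $d\ge3$. Put $h=1/\lceil n^{1/d}\rceil$.

**Lemma B.2 (Masking).** *There is a random function $Z\in\mathcal C^\alpha(L/2)$, equal to zero if $\tau=\sigma$, with $\|\partial^\nu Z\|_\infty\le C_\nu h^{\alpha-|\nu|}$ for all $\nu$, and with the following property. For bounded $f_0$ and $g$, the laws of the responses given $\mathcal N$ under $f_0+Z\pm g$, with $Z$ unobserved, satisfy $H^2\le\Gamma_g$. Here $\Gamma_g$ depends only on $g$ and on the points within supremum distance $2h$ of its support, and*
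$$\mathbb E\Gamma_g\lesssim n\|g\|^2/\tau^2.$$

*Proof.* If $\tau=\sigma$, take $\Gamma_g=\sum_{\mathbf x\in\mathcal N}g(\mathbf x)^2/\sigma^2$.

Otherwise $\tau\asymp h^\alpha$. Partition the domain into cubes $R$ of side $h$, with centers $\mathbf x_R$ and local coordinates $z=(\mathbf x-\mathbf x_R)/h$. Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]^d$, and supported in $[-1,1]^d$. Define
$$Z=c_0h^\alpha\sum_R\sum_{\nu\in\mathbb N^d}2^{-|\nu|}\zeta_{R,\nu}\,\chi(z)z^\nu,$$
where the $\zeta_{R,\nu}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

Each derivative of $\chi(z)z^\nu$ grows at most polynomially in $|\nu|$, and the supports have bounded overlap in $R$. This gives the derivative bounds, and also $Z\in\mathcal C^\alpha(L/2)$ for small $c_0$. The density of $\zeta_{R,\nu}$ has finite Fisher information. Shifting the sequence $\zeta$ by a vector $t$ therefore changes its law by at most $C\|t\|_{\ell^2}^2$ in $H^2$.

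For a point $\mathbf x_i$ of $\mathcal N$ in $R$, consider the polynomial
$$L_i(z)=\prod_l\frac{(z-z_l)\cdot(z_i-z_l)}{|z_i-z_l|^2},$$
where $l$ runs over the other points with $z_l\in[-1,1]^d$. The function $\chi L_i$ equals $1$ at $\mathbf x_i$ and $0$ at every other point of $\mathcal N$.

The norm $\sum_\nu2^{|\nu|}|L_{i,\nu}|$ on polynomial coefficients is submultiplicative, so for $L_i$ it is at most $\prod_l(C/|z_i-z_l|)$. Hence adding $2g$ to all responses is achieved by a shift of $\zeta$, and
$$H^2\le\Gamma_g:=\frac{C}{\tau^2}\sum_ig(\mathbf x_i)^2\prod_l\frac{Ch^2}{|\mathbf x_i-\mathbf x_l|^2}.$$
Here we used Cauchy–Schwarz within each $R$, and absorbed the factor $\mathcal N(R)\le2^{\mathcal N(R)-1}$ into the product.

Mecke's formula and the generating functional of the Poisson process give
$$\mathbb E\Gamma_g\lesssim\frac n{\tau^2}\int g(\mathbf x)^2\exp\Big(Cn\int_{|\mathbf y-\mathbf x|_\infty\le2h}\frac{h^2\,d\mathbf y}{|\mathbf x-\mathbf y|^2}\Big)d\mathbf x.$$
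For $d\ge3$, the exponent is $O(nh^d)=O(1)$. ∎

#### A second-order formula

**Lemma B.3.** *Let $\emptyset\ne S\subsetneq[d]$ and $\psi\in V_S$. Let $f$ be bounded, and let $p=1+u$ with $M_Su=0$ and $\|u\|_\infty$ small. Put $\mathcal D=\prod_{i\in S}(I-E_i)$ and $B=\max_{T\ne[d]}\|\Pi_T(pf)\|_\infty$. Then*
$$\langle f_S,\psi\rangle=\langle pf,\psi\rangle-\big\langle u\,(I-\mathcal D)(pf),\psi\big\rangle+O\big(\|u\|_\infty^2B\|\psi\|_1\big).\tag{11}$$

*Proof.* For $T\supseteq S$, we have $\langle pf_T,\psi\rangle=\langle p_Tf_T,\psi\rangle$, which vanishes unless $T=S$. For $T\not\supseteq S$, we have $\langle f_T,\psi\rangle=0$. Since $p_S=1$, it follows that
$$\langle f_S,\psi\rangle=\langle pf,\psi\rangle-\sum_{T\not\supseteq S}\langle uf_T,\psi\rangle.$$
Lemma 3.2 with $\pi=1$ gives first $\|\mathbf f\|_\infty\lesssim B$, and then $f_T=\Pi_T(pf)+O(\|u\|_\infty B)$ for $T\ne[d]$. Finally, $\sum_{T\not\supseteq S}\Pi_T=I-\mathcal D$. ∎

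In the constructions below, $\ell(t)=2t-1$, $a=c_0\delta^\beta$ and $b=c_0\delta^\alpha$. The constant $c_0$ is small enough that every density lies in $\mathcal P$ and every random $f$ lies in $\mathcal C^\alpha(L)$. The field $Z$ is independent of all signs. Each equation defining $\delta$ is understood up to rounding, and $\eta$ is a small constant.

A constant multiple of $f^\star$ lies in $\mathcal C^\alpha(L)$. The bounds for $f^\star$ therefore apply to both (b) and (c). Those with $p=1$ apply to both (a) and (c).

#### Construction 1: the rate $\rho_f$

Take $p=1$, $f=b\sum_\kappa\omega_\kappa\phi_\kappa+Z$ and $n\delta^{2\alpha+k}=\eta\tau^2$. Then
$$\langle f_S,\phi_\kappa\rangle=\omega_\kappa b\delta^k+O\big((\delta/h)^{N'}\delta^k\big),$$
where the error comes from $Z$ and the vanishing moments of $\phi$, and is absent if $Z=0$.

If $Z\ne0$ and $k<d$, then $\delta\asymp h^{(2\alpha+d)/(2\alpha+k)}$. The error is then $o(b\delta^k)$ for large $N'$. Conditioning on $\mathcal N$ and the other signs, Lemma B.2 bounds the information by $Cnb^2\delta^k/\tau^2\le C\eta$. Lemma B.1 gives the lower bound $b\asymp\rho_f(k)$.

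For $k=d$, omit $Z$. An empty cell carries no information, so the information is at most $Cn\delta^d\min(1,b^2/\sigma^2)$. This is again small for small $\eta$.

#### Construction 2: the rate $\rho_p$

Let $k\le d-1$ and $f=f^\star$. Take
$$u=a\sum_\kappa\omega_\kappa\phi_\kappa\prod_{i\notin S}\ell(x_i),\qquad n\delta^{2\beta+k}=\eta.$$
Since $f^\star\in V_{[d]}$, formula (11) gives
$$\langle f_S,\phi_\kappa\rangle=\omega_\kappa a\,3^{k-d}\int\phi_\kappa^2\prod_{i\in S}\ell(x_i)+O(a^2\delta^k).$$
We have $\ell\ge1/2$ on $[3/4,1]$, and the information is $O(na^2\delta^k)$. Lemma B.1 gives the lower bound $a\asymp\rho_p(k)$.

When $k=d-1$, pairing (1) with $\phi_\kappa$ gives $\langle f_{[d]},\phi_\kappa\rangle=-\langle f_S,\phi_\kappa\rangle$. This proves the lower bound $\rho_p(d-1)$ for the top component.

#### Shared signs

Assume $1\in S$ and $k\le d-1$. Let $v_\iota$, for $\iota\in\mathcal I^{\{2,\dots,d\}}$, be further independent uniform signs. Fix a nonnegative $w\in C_c^\infty(0,1/2)$ with $\int w=1$, viewed as a function of $x_1$. Put
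$$V=\sum_\iota v_\iota\phi_\iota,\qquad \Omega=\sum_\kappa\omega_\kappa\phi_{\kappa_1}\mathbf 1_\kappa,\qquad \psi_\kappa=\phi_{\kappa_1}\prod_{i\in S\setminus\{1\}}\big(\phi_{\kappa_i}^2-\mathbf 1_{\kappa_i}\big).$$
Then $\Omega V$ is a sum of disjoint smooth bumps, $\psi_\kappa\in V_S$, and $V^2$ does not depend on the signs.

For $\Lambda=1$ or $\Lambda=\prod_{i\ge2}\ell(x_i)$, we have
$$J_\kappa(\Lambda):=\int\phi_{\kappa_1}V^2\Lambda\,\psi_\kappa\gtrsim\delta^k.\tag{12}$$
Indeed, the integral factorizes. The first coordinate gives $\delta$, and each coordinate outside $S$ gives at least $1/8$. Each remaining coordinate gives at least $c\delta-O(\delta^2)$, because $\int\phi^2(\phi^2-1)=\int(\phi^2-1)^2>0$.

#### Construction 3: the rate $\rho_{pp}$

Take $f=f^\star$, $u=a(\Omega+w)V$ and $n^2\delta^{4\beta+D}=\eta$. Let $\Lambda=\prod_{i\ge2}\ell(x_i)$ and $\lambda=-\int w\ell>0$. The vanishing moments give
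$$E_i(pf^\star)=0\quad(i\ge2),\qquad E_1(pf^\star)=-a\lambda V\Lambda.$$
Some $i\ge2$ lies outside $S$, so $M_Su=0$ and $\langle pf^\star,\psi_\kappa\rangle=0$. Also $(I-\mathcal D)(pf^\star)=-a\lambda V\Lambda$ and $B\lesssim a$. By (11),
$$\langle f_S,\psi_\kappa\rangle=\omega_\kappa\lambda a^2J_\kappa(\Lambda)+O(a^3\delta^k).$$
By (12), the separation in Lemma B.1 holds with $\varepsilon=a^2\asymp\rho_{pp}(k)$.

#### Construction 4: the rate $\rho_{fp}$

If $\alpha>\beta$, then $\rho_{fp}\le\rho_{pp}$. If $2\beta\ge d-k-1$, then $\rho_{fp}\le n^{-2\beta/(2\beta+D)}\le\rho_p$. We may thus assume $\alpha\le\beta$ and $2\beta<d-k-1$. Take
$$u=a\Omega V,\qquad f=-bwV+Z,\qquad n^2\delta^{2\alpha+2\beta+D}=\eta\tau^2.$$
We apply (11) to the two summands of $f$ separately.

For $g=-bwV$, the supports of $g$ and $u$ are disjoint. Hence $pg=g$, $\langle g,\psi_\kappa\rangle=0$ and $(I-\mathcal D)g=-bV$. Its contribution to $\langle f_S,\psi_\kappa\rangle$ is
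$$\omega_\kappa ab\,J_\kappa(1)+O(a^2b\delta^k).$$

If $Z\ne0$, its contribution is
$$\langle Z,\psi_\kappa\rangle+\langle u\,\mathcal DZ,\psi_\kappa\rangle+O(a^2h^\alpha\delta^k).$$
The last term is $o(ab\delta^k)$, since $a\le b$. The first two are $O((\delta/h)^{N'}\delta^k)$, by vanishing moments in $x_1$ and in a coordinate outside $S$, respectively. Here
$$\delta\asymp h^{(2\alpha+2d)/(2\alpha+2\beta+D)},$$
and the exponent exceeds one. These terms are therefore $o(ab\delta^k)$ for large $N'$. The separation holds with $\varepsilon=ab\asymp\rho_{fp}(k)$.

#### Information in Constructions 3 and 4

The sign $\omega_\kappa$ enters the data only through the products $\omega_\kappa v_\iota$. We exploit this with a chain-rule argument from information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

Fix $\kappa$, and condition on $\mathcal N$ and the other $\omega$'s. These are independent of $\omega_\kappa$, so conditioning can only increase the information on average.

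There are $(4\delta)^{k-d}$ cells $\iota$ that agree with $\kappa$ on $S\setminus\{1\}$. For each of them, let $G_\iota$ be the marks in $\kappa_1\times\iota$. Let $W$ consist of all other marks and all responses.

The pair $(W,v)$ is independent of $\omega_\kappa$. Given $(\omega_\kappa,v)$, the $G_\iota$ and $W$ are independent, and the law of $G_\iota$ is some $P^\iota_{\omega_\kappa v_\iota}$. The chain rule and data processing give
$$\mathrm I(\omega_\kappa;W,G)=\sum_\iota\mathrm I(\omega_\kappa;G_\iota\mid W,G_{<\iota})\le\sum_\iota\mathrm I(G_\iota;\omega_\kappa,W,v_{-\iota}).$$

Put $\mu=\mathbb E[v_\iota\mid W,v_{-\iota}]$ and $\bar P=(P_+^\iota+P_-^\iota)/2$. The law of $G_\iota$ given $(\omega_\kappa,W,v_{-\iota})$ is
$$\bar P+\omega_\kappa\mu\,(P_+^\iota-P_-^\iota)/2.$$
Its $\chi^2$ divergence from the marginal $\bar P$ is $\mu^2\,\mathsf T(P_+^\iota,P_-^\iota)$.

Let $R_\pm$ be the laws of $W$ given $v_{-\iota}$ and $v_\iota=\pm1$. Bayes' formula gives $\mathbb E[\mu^2\mid v_{-\iota}]=\mathsf T(R_+,R_-)$. By subadditivity of $H^2$ and Lemma B.2, the $\iota$-th summand is therefore at most
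$$Ca^2\mathcal N(\kappa_1\times\iota)\,\Big[a^2\mathcal N\big(([0,1]\setminus\kappa_1)\times\iota\big)+\Gamma_{bw\phi_\iota}\Big].$$
The term $\Gamma$ is absent in Construction 3.

The two factors depend on disjoint regions of $\mathcal N$, since $\Gamma_{bw\phi_\iota}$ only involves points with $x_1\le1/2+2h<3/4$. They are thus independent. Taking expectations,
$$\mathrm I(\omega_\kappa;\text{enlarged data})\lesssim\delta^{k-d}\cdot na^2\delta^d\cdot n\delta^{d-1}\Big(a^2+\frac{b^2}{\tau^2}\Big)=n^2\delta^Da^2\Big(a^2+\frac{b^2}{\tau^2}\Big),$$
again without the $b$ term in Construction 3. In Construction 4 we have $a\le b/\tau$. The bound is $O(\eta)$ in both cases, and Lemma B.1 applies.

The maximum of the relevant lower bounds is comparable to their sum. This completes the proof of Theorem 3.3. ∎

### B.6 Proof of Corollary 3.4

(i) Write $f=\sum_{|T|\le K}\Pi_Tf$. Each summand is bounded and can be viewed as a function of a set $T'$ of exactly $K$ variables. Its decomposition under $p$ is its decomposition under $p_{T'}$, and $p_{T'}$ lies in the $K$-dimensional class $\mathcal P$. Theorem 3.3(b) in dimension $K$ and linearity give the upper bound.

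For the lower bound, use the $K$-dimensional constructions on a set containing $S$, with the other inputs independent and uniform. The threshold follows by comparing the two exponents.

(ii) The upper bound follows by summing the estimators of the components. For the lower bound, use Construction 1 with $S=[d]$ and Construction 2 with $S=[d]\setminus\{i\}$. In both cases the only set containing $S$ and $i$ is $[d]$. Hence
$$\Big\langle\sum_{T\ni i}\frac{f_T}{|T|},\phi_\kappa\Big\rangle=\frac1d\langle f_{[d]},\phi_\kappa\rangle,$$
and Lemma B.1 gives the same lower bounds as for $f_{[d]}$. ∎
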